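# The Sequential Teaching Dimension of Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long it takes to teach a stochastic model by demonstration when the teacher chooses the actions and the stopping time, but not the outcomes. We treat every finite communicating MDP with a log-linear model class, including tabular models, bandits and DBNs. The time needed to bring a maximum-likelihood learner within $\epsilon$ of the truth is governed by one number $D\ge1$, an effective dimension of the Fisher information available to the teacher. At any fixed confidence, the worst-case teaching time is $\Theta(1/\epsilon)$ if $D<2$ and $\Theta(1/\epsilon^2)$ if $D>2$. The worst-case expected time is $\epsilon^{-1-\min(D,2)/2+o(1)}$. For a static policy $D$ is the number of parameters, whereas for a dynamic teacher it can be as low as 1. We characterize the case $D=1$ and compute $D$ in closed form for two coupled coins, where it can be transcendental.

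## 1 Introduction

Suppose a teacher wants to show a learner how often a robot slips on ice and on gravel. The teacher cannot decide when the robot slips, but it knows the true probabilities and can stop when the learner's estimates happen to be right. With one surface, this is much faster than waiting for the estimate to converge. If every route crosses both surfaces, however, each attempt to repair one estimate disturbs the other. Can the teacher still gain by switching between a mostly icy route and a mostly gravel one?

Walsh and Goschin [2012] introduced this form of teaching. They argued that stopping reduces the cost of teaching a coin from $1/\epsilon^2$ to $1/\epsilon$, and observed that teaching several parameters in parallel can "unteach" some of them. They also defined the sequential teaching dimension of a Markov Decision Process (MDP), leaving the fully stochastic case open.

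We address that case with matching upper and lower bounds. The learner's error is driven by a martingale whose covariance the teacher selects through its actions. We define the *effective dimension* $D$ as the lowest dimension of a Brownian motion that the size of this martingale can be made to imitate. Our main result, Theorem 7, gives the following optimal rates for a fixed model class as $\epsilon\to0$.

| Teaching time | $D<2$ | $D>2$ |
|---|---|---|
| Fixed confidence, worst target | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon^2)$ |
| Expected, worst target | $\epsilon^{-1-D/2+o(1)}$ | $\Theta(1/\epsilon^2)$ |
| Expected, a target with rational probabilities | $\epsilon^{-D+o(1)}$ | $\epsilon^{-2+o(1)}$ |

At $D=2$, both expected times are $\epsilon^{-2+o(1)}$. Random exploration already achieves $O(1/\epsilon^2)$, so above the threshold a teacher gains only a constant factor in the worst case. For the robot, if the ratio of ice to gravel differs by a factor $\rho$ between the routes, then
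$$D=\frac{\pi}{2\arctan\rho^{1/4}}.$$
Thus any difference between the routes gives the full quadratic speedup at fixed confidence.

## 2 Alternate Approaches

In the teaching dimension framework [Goldman and Kearns, 1995] and its cooperative variants [Zilles et al., 2011], labels are deterministic. Teachers for Bayesian and maximum-likelihood learners have been studied when the teacher selects the observations themselves [Zhu, 2013; Simon and Telle, 2023]. Zhang et al. [2021] allow stochastic transitions, but their teacher conveys a policy by setting the rewards. In our setting every outcome comes from the environment, and none can be hidden.

The closest mathematical work concerns controlled martingales. Peres et al. [2013] showed that choosing adaptively among step distributions can make a walk recurrent in any dimension. They also gave a trace condition for transience, studied further by Eldan et al. [2016], which appears in Lemma 2. Armstrong and Zeitouni [2016] found the decay rate of the best probability of being near the origin at a fixed time. They assume a smooth self-similar solution, which exists in the uniformly elliptic case. Our use of Lyapunov functions to bound return times goes back to Lamperti [1963].

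Armstrong et al. [2011] attached a scaling exponent to each homogeneous uniformly elliptic operator and related its sign to the recurrence of a controlled diffusion. When all available covariances are nonsingular, $D-2$ is their exponent, and their existence theorem is our main external tool. Harvey and Lawson [2014] study a related characteristic for degenerate operators with symmetry.

Teaching problems typically have neither ellipticity nor symmetry, since a policy may reveal nothing about some parameters. In addition, the available covariances depend on the state, and the target region grows as data accumulate. The main new step is Theorem 1, which finds a projection on which the teacher faces the same obstacle in every direction.

## 3 Teachers and Learners

### 3.1 Teaching Frameworks for Stochastic Models

Consider a finite MDP with start state $s_0$. Playing a state–action pair $e$ produces one of finitely many observed outcomes $y$, which determines the reward and the next state.

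**Definition 1.** *A* log-linear model class *has outcome probabilities*
$$P_\theta(y\mid e)\propto w(e,y)\exp\langle\theta,\phi(e,y)\rangle,\qquad\theta\in\mathbb R^d,$$
*with known positive rational weights $w$ and features $\phi\in\mathbb Z^d$. Let $R_e$ be the span of the differences $\phi(e,y)-\phi(e,y')$. We assume that every state can be reached from every other, and that the spaces $R_e$ together span $\mathbb R^d$.*

The last condition says that $\theta$ is identifiable. Indicator features give tabular MDPs with known supports, bandits with finitely many payouts, and DBNs. We call $\theta$ *rational* if all its outcome probabilities are rational. Such targets are dense, since it suffices that each $\exp(\theta_i)$ be rational.

A *teacher* is any history-dependent policy, which may use $\theta$ and $\epsilon\in(0,1)$. Let $\ell_t$ be the log-likelihood of the first $t$ outcomes. The learner is *accurate* at time $t$ if $\ell_t$ has a unique maximizer $\hat\theta_t\in\mathbb R^d$ and $|\hat\theta_t-\theta|\le\epsilon$. Let $\tau$ be the first such time.

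Since $\theta$ is an affine function of the log-odds, accuracy in $\theta$ and in total variation agree up to constant factors. The rates are therefore the same for Walsh and Goschin's distribution consistent learners, which predict within $\epsilon$ of the maximum-likelihood model.

**Definition 2.** *Let the concept class $\mathcal C$ be a compact box in $\mathbb R^d$ with nonempty interior. Put*
$$T_\theta(\epsilon)=\inf_{\text{teachers}}E_\theta[\tau],\qquad TD_S(\epsilon)=\sup_{\theta\in\mathcal C}T_\theta(\epsilon).$$
*Let $N(\epsilon,\delta)$ be the least $n$ such that every $\theta\in\mathcal C$ has a teacher with $\Pr[\tau>n]\le\delta$.*

The teacher's progress is measured by the *score*
$$X_t=\nabla\ell_t(\theta)=\sum_{k\le t}\big(\phi(e_k,y_k)-E_\theta\,\phi(e_k,\cdot)\big).$$
Under any teacher this is a martingale with bounded steps. A step at $e$ lies in $R_e$. Its covariance is the Fisher information $I_\theta(e)$, whose range is $R_e$. Also, $-\nabla^2\ell_t(\theta')=\sum_{k\le t}I_{\theta'}(e_k)$.

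Throughout, $c$ and $C$ are positive constants that may change from line to line. They are locally uniform in $\theta$ and never depend on $\epsilon$, the time, or the teacher. Given an orthogonal projection $\Pi$, a step at $e$ is *active* if $\Pi R_e\ne\{0\}$.

**Lemma 1.** *(a) There is $c_*>0$ such that the learner is accurate whenever every pair has been played at least $\nu>0$ times and $|X_t|\le c_*\epsilon\nu$.*

*(b) Let $\Pi\neq0$, and let $u_t$ count the active steps up to time $t$. If the learner is accurate, then $u_t\ge1$ and $|\Pi X_t|\le C\epsilon u_t$.*

*Proof.* (a) The function $\ell_t$ is strictly concave, with $-\nabla^2\ell_t\succeq c\nu I$ on the unit ball around $\theta$. If $|\theta'-\theta|=\epsilon$, then $\ell_t(\theta')-\ell_t(\theta)\le\epsilon|X_t|-c\nu\epsilon^2/2$. This is negative for $c_*=c/4$.

(b) If $u_t=0$, then $\ell_t$ is constant along the range of $\Pi$ and has no unique maximizer. Moreover $X_t=\sum_k\bar I_k(\hat\theta_t-\theta)$, where $\bar I_k$ averages $I_{\theta'}(e_k)$ over the segment from $\theta$ to $\hat\theta_t$. The projection annihilates the inactive terms. $\square$

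### 3.2 The Effective Dimension

A *flow* is a nonnegative weighting $\mu$ of the pairs such that $\sum_a\mu(s,a)=\sum_e\mu(e)P_\theta(s\mid e)$ for every state $s$. The *information cone* is
$$K(\theta)=\Big\{\sum_e\mu(e)I_\theta(e):\mu\text{ is a flow}\Big\}.$$

Every flow is a nonnegative combination of the stationary frequencies of recurrent classes of deterministic policies [Puterman, 1994]. List one policy for each such class as $\pi_1,\dots,\pi_J$, modified outside its class so that it leads into it. Then $K(\theta)$ is generated by the average information matrices $A_j(\theta)$ of these policies. Each $A_j(\theta)$ is continuous in $\theta$, and its range does not depend on $\theta$. The uniformly random policy has a strictly positive flow, so $A_0=\sum_{j\ge1}A_j$ is positive definite.

A *gauge* is a function $g$ that is positive and $C^2$ away from the origin, with $g(tx)=tg(x)$ for $t\ge0$. Write
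$$\mathcal L_m(A,g)=g\operatorname{tr}(A\nabla^2g)-(m-1)\langle\nabla g,A\nabla g\rangle.$$
This is negative when, under covariance $A$, the size $g(X)$ has less outward drift per unit variance than the radius of an $m$-dimensional Brownian motion.

**Definition 3.** *The* effective dimension *$D(\theta)$ is the infimum of the $m>1$ for which some gauge $g$ satisfies*
$$\min_j\mathcal L_m(A_j(\theta),g)(x)<0\quad\text{for all }x\ne0.$$

Since $\mathcal L_m$ is linear in $A$, it is equivalent to allow any matrix in $K(\theta)$ at each $x$. Linear changes of coordinates preserve $D$. The gauge $g=\langle x,A_0^{-1}x\rangle^{1/2}$ has $\mathcal L_m(A_0,g)=d-m$, so $1\le D(\theta)\le d$.

The strict inequality need only be checked on the unit sphere, so it survives small changes in the generators. Hence $D(\theta)$ is upper semicontinuous and attains its maximum on $\mathcal C$. We will often use the identity
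$$\operatorname{tr}(A\nabla^2g^b)=b\,g^{b-2}\mathcal L_{2-b}(A,g).\tag{1}$$

**Lemma 2.** *Let $f\ge0$ be continuous, homogeneous of degree one and not identically zero. Suppose that, where it is positive, $f$ is $C^2$ and $\mathcal L_m(A_j,f)\ge0$ for all $j$. Then $D\ge m$. In particular, $D\ge m$ if some matrix $W\ne0$ satisfies*
$$\operatorname{tr}(WA_jW^\top)\ge m\,\lambda_{\max}(WA_jW^\top)\quad\text{for all }j.$$

*Proof.* Scale any gauge $g$ so that $g\ge f$, with equality at some $x\ne0$. At that point $\nabla g=\nabla f$ and $\nabla^2g\succeq\nabla^2f$. So $\mathcal L_{m'}(A_j,g)(x)\ge0$ for all $j$ and all $m'\le m$.

For the second claim take $f=|Wx|$. With $u=Wx/|Wx|$, we have $\mathcal L_m(A,f)=\operatorname{tr}(WAW^\top)-m\langle u,WAW^\top u\rangle$. $\square$

### 3.3 Certificates of Hardness

A gauge certifies that $D$ is small. To bound all teachers, we need dual objects that exist whenever $D$ is large.

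Call a continuous function $f$ *$K$-subharmonic* if $\operatorname{tr}(A\nabla^2f)\ge0$ in the sense of distributions for all $A\in K$. Call it *$K$-superharmonic* if $-f$ is $K$-subharmonic. For positive definite $A$, the condition is ordinary subharmonicity in the coordinates $A^{-1/2}x$, and such $A$ are dense in $K$. Subharmonicity is therefore preserved by translations, by the maps $x\mapsto tx$ with $t\neq0$, by mollification, and by suprema that are continuous.

**Theorem 1.** *Let $K=K(\theta)$ and $D=D(\theta)$.*

*(a) If $0<b\le1$ and $b\ge2-D$, there are an orthogonal projection $\Pi\ne0$, a constant $c_0>0$ and a $K$-subharmonic function $\Psi=\Psi\circ\Pi$ such that*
$$c_0|\Pi x|^b\le\Psi(x)\le|\Pi x|^b.$$

*(b) If $D>2$, there are an orthogonal projection $\Pi\ne0$ and a positive $K$-superharmonic function $H=H\circ\Pi$ such that $H(0)>\max_{|\Pi x|=1}H(x)$.*

*Proof.* If $d=1$, then $D=b=1$ and we take $\Psi=|x|$. For $d\ge2$ we use Theorem 3 of Armstrong et al. [2011]. It states that for every uniformly elliptic, positively 1-homogeneous operator $F$, the equation $F(\nabla^2\Phi)=0$ has a viscosity solution on $\mathbb R^d\setminus\{0\}$ of one of two forms:

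- $\Phi(tx)=t^{-\alpha}\Phi(x)$ and $\alpha\Phi>0$, for some nonzero $\alpha>-1$;
- $\Phi(tx)=\Phi(x)-\log t$, in which case we set $\alpha=0$.

For $\eta>0$, let $K_\eta\subseteq K$ be generated by the positive definite matrices $A_j+\eta A_0$. Apply the cited theorem to $F(S)=-\max_j\operatorname{tr}((A_j+\eta A_0)S)$. This operator is concave, so its solutions are $C^2$ by the Evans–Krylov theorem [Caffarelli and Cabré, 1995, Theorem 6.6].

Define a gauge by $\Phi=g^{-\alpha}/\alpha$, or by $\Phi=-\log g$ if $\alpha=0$. The equation becomes
$$\min_j\mathcal L_{2+\alpha}(A_j+\eta A_0,g)=0.\tag{2}$$
Homogeneity gives $\nabla g\ne0$. Replacing $2+\alpha$ by any larger number therefore makes the minimum negative. Thus $D\le2+\alpha$ for every $\eta$.

(a) We have $2-b\le2+\alpha$. By (1) and (2), $V=g^b$ is $K_\eta$-subharmonic away from the origin. It is also subharmonic at the origin, where it is minimal. Define
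$$\Psi_\eta(x)=\sup_y|V(y+x)-V(y)|=\sup_{y,\pm}\big(V(y\pm x)-V(y)\big).$$
Since $g$ is Lipschitz and $b\le1$, this is at most a multiple of $|x|^b$. The first expression shows that $\Psi_\eta$ is nonzero, even, subadditive and homogeneous of degree $b$. Normalize its maximum on the unit sphere to be 1. Then
$$|\Psi_\eta(x)-\Psi_\eta(x')|\le\Psi_\eta(x-x')\le|x-x'|^b,$$
uniformly in $\eta$. The second expression shows that $\Psi_\eta$ is $K_\eta$-subharmonic.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly as $\eta\to0$. The limit $\Psi$ is $K$-subharmonic, even, subadditive and homogeneous, with maximum 1 on the sphere. Its zero set $Z$ is thus a proper subspace, and subadditivity makes $\Psi$ invariant under translation by $Z$. Let $\Pi$ project onto $Z^\perp$, and let $c_0$ be the minimum of $\Psi$ on the unit sphere of $Z^\perp$.

(b) Now $\alpha\ge D-2>0$. The function $G_\eta=g^{-\alpha}$, with value $+\infty$ at the origin, is classically superharmonic on $\mathbb R^d$ for each $A_j+\eta A_0$. It is therefore locally integrable. Normalize its integral over the unit ball to be 1. Its integral over the ball of radius $R\ge1$ is then $R^{d-\alpha}\le R^{d-(D-2)}$.

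Along a subsequence, $G_\eta\,dx$ converges vaguely to a nonzero measure with the same growth bound. Mollifying this measure gives a nonzero, nonnegative $K$-superharmonic function whose averages over large balls tend to zero. Adding 1 shows that the class $\mathcal S$ of positive $K$-superharmonic functions has a nonconstant member.

Let $Z=\{x:f(x)=f(0)\text{ for all }f\in\mathcal S\}$. The class $\mathcal S$ is closed under translations and under $x\mapsto tx$. So $Z$ is a subspace, every $f\in\mathcal S$ is invariant along it, and $Z\ne\mathbb R^d$.

For each $x\notin Z$, some $f\in\mathcal S$ has $f(x)\ne f(0)$. Replacing $f$ by $f(x-\cdot)$ if necessary and rescaling, we get $f(x)<f(0)=1$. Finitely many of the open sets $\{f<1\}$ cover the unit sphere of $Z^\perp$. Let $H$ be the minimum of these functions, and let $\Pi$ project onto $Z^\perp$. $\square$

## 4 Concept Classes

Before connecting $D$ to teaching time, we evaluate it for several classes.

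### 4.1 Coins and Bandits

Call a model class *peelable* if there are subspaces $\{0\}=Z_0\subset\dots\subset Z_d$ with $\dim Z_i=i$, where each $Z_i$ is the sum of $Z_{i-1}$ and the range of some $A_j$. This property does not depend on $\theta$.

When the parameters are separate coins, it means they can be numbered so that coin $i$ can be flipped indefinitely without flipping any higher-numbered coin. A single coin is peelable, as is a Bernoulli bandit with individual pulls.

**Theorem 2.** *$D(\theta)=1$ if and only if the class is peelable.*

*Proof.* Suppose the class is peelable and $D>1$. Apply Theorem 1(a) with some $b<1$, and take the first $i$ with $\Pi Z_i\ne\{0\}$. The corresponding generator has $\Pi A_j\Pi=vv^\top$ for some $v\ne0$. Subharmonicity makes $t\mapsto\Psi(tv)$ convex. But this function is nonconstant and grows sublinearly in both directions, which is impossible.

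If the class is not peelable, extend a chain of subspaces until it stops at some $Z\ne\mathbb R^d$. Let $W$ project onto $Z^\perp$. Each $WA_jW$ is zero or has rank at least two, so Lemma 2 applies with some $m>1$. $\square$

### 4.2 Two Coupled Coins

Now let the unknown parameters be the biases of two independent coins, placed anywhere in an MDP. Each flow that flips a coin determines a ratio between the two flipping rates. If this ratio can be $0$ or $\infty$, the class is peelable. Otherwise, let $\rho$ be the largest ratio divided by the smallest.

**Theorem 3.** *For two coupled coins, $D=\pi/(2\arctan\rho^{1/4})$.*

*Proof.* After rescaling the coordinates, $K$ is generated by $\operatorname{diag}(\lambda,1)$ and $\operatorname{diag}(1,\lambda)$, where $\lambda=\sqrt\rho$. If $\rho=1$, then $D=2$ by Lemma 2 and $D\le d$. Otherwise put
$$\omega=\arctan\sqrt\lambda,\qquad m=\frac{\pi}{2\omega}\in(1,2),\qquad b=2-m.$$

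On the sector $|x_2|\le x_1$, let $z=x_1/\sqrt\lambda+ix_2$ and $V=\operatorname{Re}z^b$. Here $|\arg z|\le\omega$, so $V>0$ away from the origin. Using subscripts for partial derivatives,
$$V_{22}=-\lambda V_{11}=b(1-b)|z|^{-m}\cos(m\arg z)\ge0.$$
Hence $\lambda V_{11}+V_{22}=0$ and $V_{11}+\lambda V_{22}\ge0$.

On the diagonal $x_1=x_2$ we have $V_{11}=V_{22}=0$. Since $(1-b)\omega=\pi/2-\omega$, we also have
$$V_1=b|z|^{b-1}\frac{\sin\omega}{\sqrt\lambda}=b|z|^{b-1}\cos\omega=V_2.$$
As $V$ is even in $x_2$, reflection in the two diagonals extends it to a $C^2$ function on the punctured plane.

By (1), the gauge $g=V^{1/b}$ satisfies $\min_A\mathcal L_m(A,g)=0$ over the two generators. They are positive definite, so $D\le m$. Lemma 2 gives $D\ge m$. $\square$

For example, suppose the teacher chooses between two loops. One flips the first coin four times and the second once, and the other does the reverse. Then $\rho=16$ and
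$$D=\frac{\pi}{2\arctan2}\approx1.419.$$
This number is transcendental by the Gelfond–Schneider theorem, because $\exp(2i\arctan2)=(-3+4i)/5$ is algebraic and is not a root of unity. Other flip counts give a dense set of values in $(1,2)$.

Coupling need not be costly even with many coins. Take $d$ coins and $d$ loops, where loop $i$ flips coin $i$ a total of $a$ times and every other coin once. As $a\to\infty$, the normalized generators approach those of a bandit. Strict inequalities in Definition 3 persist, so $D\to1$.

### 4.3 DBNs and Static Policies

Suppose $q$ binary factors of a DBN have a separate unknown probability for every parent configuration. Let row $i$ of $W$ sum the score coordinates of factor $i$, each divided by its one-flip standard deviation. Then $WI_\theta(e)W^\top$ is the $q\times q$ identity for every $e$, so $D\ge q$ by Lemma 2. Similarly, one tabular transition with $q+1$ outcomes of unknown probability forces $D\ge q$.

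Finally, consider a static policy that induces an irreducible chain and identifies $\theta$. It can be viewed as an environment with one action, treating a randomized choice of action as an extra step with known probabilities. Its cone is a single ray, spanned by some $A\succ0$. Taking $W=A^{-1/2}$ gives $D=d$.

## 5 Teaching in an MDP

### 5.1 A Dynamic Teacher

Suppose $0<b<2-D(\theta_0)$. By (1), there is a gauge $g$ such that $V=g^b$ satisfies
$$\min_j\operatorname{tr}\big(A_j(\theta)\nabla^2V(x)\big)\le-c|x|^{b-2}\tag{3}$$
for all $x\ne0$ and all $\theta$ near $\theta_0$. The following teacher first gathers enough data that a bounded score implies accuracy. It then switches among static policies to shrink the score.

---

**Algorithm 1** Teaching by steering the score

**input:** target $\theta$, accuracy $\epsilon$, function $V$, constants $M$ and $r_0$

1. Play uniformly random actions until every pair has been played $\lceil r_0/(c_*\epsilon)\rceil$ times.
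2. While $|X|>r_0$, choose $j$ minimizing $\operatorname{tr}(A_j(\theta)\nabla^2V(X))$ and follow $\pi_j$ for $M$ steps.
3. Stop.

---

**Theorem 4.** *(a) Any teacher that plays uniformly random actions after step $n/2$ has $\Pr[\tau>n]\le C\exp(-c\epsilon^2n)$.*

*(b) Let $0<b<2-D(\theta_0)$. For suitable $M$ and $r_0$, and all $\theta$ near $\theta_0$, Algorithm 1 has $\Pr[\tau>n]\le C(\epsilon n)^{-b/2}$.*

*(c) If in addition $\theta_0$ is rational, it has a teacher with $\Pr[\tau>n]\le Cn^{-b/2}$ for every $\epsilon$.*

*Proof.* (a) By irreducibility, every pair is played at least $cn$ times, except with exponentially small probability. Apply Azuma's inequality to $X_n$, and then Lemma 1(a).

(b) When the algorithm stops, the learner is accurate by Lemma 1(a). Since $\pi_j$ has one recurrent class, the change $\Delta$ in the score during a round of $M$ steps has covariance $MA_j(\theta)+O(1)$ from any state. It has mean zero, and $|\Delta|\le CM$.

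Choose $M$ large and then $r_0$ large. By (3) and Taylor's theorem, whose remainder is $o(|x|^{b-2})$ by homogeneity,
$$E\,V(x+\Delta)-V(x)\le-c|x|^{b-2}\qquad\text{for }|x|>r_0.$$

Start step 2 from score $x$ and let $\sigma$ be its number of rounds. By optional stopping, the probability that some round ends with $|X|\ge R$ is at most $C|x|^bR^{-b}$. The expected number of rounds until this happens or step 2 ends is at most $C|x|^bR^{2-b}$. Taking $R=\sqrt k$ and using Markov's inequality gives
$$\Pr[\sigma>k]\le C|x|^bk^{-b/2}.\tag{4}$$

Step 1 has mean length $O(1/\epsilon)$, so it exceeds $n/2$ steps with probability $O(1/(\epsilon n))$. At its end $E|X|^2=O(1/\epsilon)$, and hence $E|X|^b=O(\epsilon^{-b/2})$. Averaging (4) proves (b).

(c) We first show that any history has a continuation ending with score exactly zero. View the transitions $(e,y)$ as directed edges between states. Under the uniformly random policy, their stationary frequencies are positive, rational and balanced at each state, and their total score is zero.

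Take a large integral multiple of these frequencies and subtract the edge counts of the history. The remainder contains every edge and has the degree imbalance of a walk from the current state to $s_0$. An Euler trail of the remainder is the required continuation.

The score lies in a fixed lattice, so there are finitely many reachable pairs $(s,X)$ with $|X|\le r_0$. Fix one continuation for each. The teacher first plays randomly until it has played every pair, and then makes repeated attempts. Each attempt runs step 2 and then follows the fixed continuation until it is completed or an outcome deviates.

Every attempt reaches $X=0$ with probability at least $c$, and a failed attempt leaves the score bounded. Design step 2 for an exponent between $b$ and $2-D(\theta_0)$. By (4), the first attempt's length has a finite moment of order $b/2$, and later attempts have bounded conditional moments of that order. Since $t\mapsto t^{b/2}$ is subadditive, the total length has a finite moment of order $b/2$. Markov's inequality and Lemma 1(a) finish the proof. $\square$

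### 5.2 Limits on Every Teacher

Fix $\theta_0$ and a projection $\Pi$ supplied by Theorem 1 at $\theta_0$. Consider any teacher for a nearby target $\theta$. To bound $\Pr[\tau>n]$, we may assume that it plays uniformly random actions after step $n$.

Divide time into *rounds*, each ending at its $M$-th active step. Rounds have finite expected length. Let $Y_k$ be the value of $\Pi X$ after round $k$. This is a martingale with steps bounded by $B=CM$. Its conditional covariances $\Sigma_k$ have trace between $cM$ and $CM$, and we take $cM\ge1$. Two facts follow.

First, $|Y_k|^2-k$ is a submartingale. So for $R\ge B$, from any point inside radius $R$,
$$E[\text{rounds until }|Y|\ge R]\le4R^2.\tag{5}$$

Second, by Lemma 1(b), the learner can be accurate while exactly $k$ rounds are complete only if
$$|Y_k|\le C_1(1+\epsilon k),\tag{6}$$
where $C_1$ depends on $M$.

The next lemma transfers our certificates to this process.

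**Lemma 3.** *Let $f=f\circ\Pi$ be $K(\theta_0)$-subharmonic, and let $L>1$ and $\kappa>0$. There are $M$, $r_0$ and a neighborhood $U$ of $\theta_0$ such that the following holds for all $\theta\in U$, all teachers and all $r\ge r_0$. If $\sigma\le\sigma'$ are stopping times with $|Y_k|<Lr$ for $\sigma\le k<\sigma'$, then, conditionally on the history at $\sigma$,*
$$E\,f(Y_{\sigma'}/r)\ge f(Y_\sigma/r)-\kappa.$$

*Proof.* Imagine appending to a round a random walk back to the state where the round began. This takes $O(1)$ expected steps. The expected counts of the resulting closed walk form a flow. Therefore
$$\Sigma_k+O(1)=\sum_ja_j\,\Pi A_j(\theta)\Pi,\qquad a_j\ge0.$$

We may sum only over the $j$ with $\Pi A_j(\theta)\Pi\ne0$. This set does not depend on $\theta$, so taking traces gives $\sum_ja_j=O(M)$. For any $\gamma>0$, we can thus choose $M$ large and $U$ small so that $\Sigma_k$ is within $\gamma\operatorname{tr}\Sigma_k$ of $\Pi K(\theta_0)\Pi$.

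Mollify $f$ to obtain a smooth $K(\theta_0)$-subharmonic function $\tilde f=\tilde f\circ\Pi$ within $\kappa/4$ of $f$ on the ball of radius $L+1$. For $r\ge B$, Taylor's theorem shows that the conditional drift of $\tilde f(Y_k/r)$ is at least
$$-C_{\tilde f}\,(\gamma+B/r)\,\frac{\operatorname{tr}\Sigma_k}{r^2}.$$
The expected sum of $\operatorname{tr}\Sigma_k$ between $\sigma$ and $\sigma'$ equals the expected increase in $|Y|^2$, which is at most $(L+1)^2r^2$. Choose $\gamma$ small, and then $r_0$ large, so that the total loss is at most $\kappa/2$. $\square$

We also need targets that cannot be taught by an early lucky run.

**Lemma 4.** *For each rational $\theta_1$ there are a vector $v$ and a constant $c_2>0$ with the following property. For small $\epsilon$ and target $\theta_1+\epsilon v$, the learner is never accurate before $c_2/\epsilon$ active steps.*

*Proof.* The spaces $R_e$ of inactive pairs have integer spanning sets and lie in $\ker\Pi$. So there is a nonzero integer vector $v_0$ orthogonal to all of them. Put $v=\beta v_0$, where $\beta$ is a large constant.

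If the learner is accurate, then $\hat\theta_t=\theta_1+\epsilon\beta v_0+\zeta$ with $|\zeta|\le\epsilon$. Let $\bar I_k$ average the information of step $k$ over the segment from $\theta_1$ to $\hat\theta_t$. Then
$$\langle v_0,\nabla\ell_t(\theta_1)\rangle=\sum_{k\le t}\big(\epsilon\beta\langle v_0,\bar I_kv_0\rangle+\langle v_0,\bar I_k\zeta\rangle\big).$$

Terms with $v_0\perp R_{e_k}$ vanish, including all inactive terms. For large $\beta$ and small $\epsilon$, every other term lies in $[\epsilon,C\epsilon]$. There is at least one such term, because the maximizer is unique. The left side is thus positive. It is also an integer multiple of a fixed rational number, so there are at least $c_2/\epsilon$ nonzero terms. $\square$

**Theorem 5.** *Let $b'>2-\min(D(\theta_0),2)$. There is a neighborhood $U$ of $\theta_0$ such that the following hold for every teacher, all small $\epsilon$ and $1\le n\le c/\epsilon^2$.*

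*(a) For the target $\theta_0$, $\ \Pr[\tau>n]\ge cn^{-b'/2}$.*

*(b) For each rational $\theta_1\in U$, the target of Lemma 4 has $\Pr[\tau>n]\ge c(1+\epsilon n)^{-b'/2}$, where $c$ may depend on $\theta_1$.*

*Proof.* Choose $b<b'$ satisfying the hypotheses of Theorem 1(a), and take its $\Psi$ and $\Pi$. Let $h=(c_0/4)^{1/b}$, and choose $L\ge2$ with $c_0(2L)^{-b}/4\ge L^{-b'}$. Apply Lemma 3 to $\Psi$ with $\kappa=c_0/4$. Enlarge $r_0$ so that $r_0\ge B$ and $hr_0>2C_1$.

*One stage.* A stage at scale $r\ge r_0$ starts when $|Y|$ first reaches $r$, and ends when $|Y|\le hr$ or $|Y|\ge Lr$. If $p$ is the conditional probability of the outward exit, Lemma 3 gives
$$c_0-\kappa\le h^b+(2L)^bp.$$
So $p\ge c_0(2L)^{-b}/2$. By (5), for a large constant $\Lambda\ge8$, the stage ends outward within $\Lambda r^2$ rounds with conditional probability at least $L^{-b'}$. Call such a stage *good*.

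*Many stages.* Suppose $|Y|$ reaches some $r_1\ge r_0$ within $\Lambda r_1^2$ rounds, without the learner having been accurate. Run stages at scales $r_1,Lr_1,\dots$ until the next scale is at least $R=3(B+C_1)\sqrt n$. They are all good with probability at least $c(1+n/r_1^2)^{-b'/2}$.

In that event, during the stage at scale $r$ we have $|Y_k|>hr$ and $k\le3\Lambda r^2$. For $k\le n$ it follows that
$$\epsilon k\le\sqrt{\epsilon^2n}\,\sqrt{3\Lambda}\,r.$$
So (6) fails throughout, provided $\epsilon^2n$ is below a small constant.

After the last stage, Kolmogorov's inequality shows that with probability at least $3/4$, $Y$ moves less than $2B\sqrt n$ in the next $n$ rounds. Then $|Y|>2C_1\sqrt n\ge C_1(1+\epsilon n)$, and (6) still fails. The first $n$ steps contain at most $n$ complete rounds. Hence, conditionally on the assumed start,
$$\Pr[\tau>n]\ge c(1+n/r_1^2)^{-b'/2}.$$

*Getting started.* For (a), take $r_1=r_0$. Each active step increases $|\Pi X|^2$ by at least $c$ in expectation, so it has an outcome that does so. With probability bounded below, such outcomes occur at every active step until $|Y|\ge r_0$. This takes a bounded number of rounds, at most $\Lambda r_0^2$ after enlarging $\Lambda$. Meanwhile $|\Pi X_t|\ge\sqrt{cu_t}$, so Lemma 1(b) rules out accuracy for small $\epsilon$.

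For (b), take $r_1^2=c_2/(9M\epsilon)$. By (5), $|Y|$ reaches $r_1$ within $8r_1^2$ rounds with probability at least $1/2$. Lemma 4 rules out accuracy during those rounds. $\square$

Above the threshold, the teacher fails with probability close to one.

**Theorem 6.** *If $D(\theta_0)>2$, there are $a>0$ and a neighborhood $U$ of $\theta_0$ such that, for each rational $\theta_1\in U$, the target of Lemma 4 satisfies*
$$\Pr[\tau\le n]\le C(\epsilon^2n)^a$$
*for every teacher, every $n$ and all small $\epsilon$. Here $C$ may depend on $\theta_1$.*

*Proof.* Take $H$ and $\Pi$ from Theorem 1(b). After scaling $H$, there are $h,\kappa\in(0,1/2)$ such that, on the range of $\Pi$,
$$H(y)\ge1\ \text{ if }|y|\le h,\qquad H(y)\le1-2\kappa\ \text{ if }\big||y|-1\big|\le\kappa.$$
Choose an integer $q$ with $(1-\kappa)^q\le1/3$. Put $Q=h^{-q}$ and $L=Q^2$. Apply Lemma 3 to $-H$, and enlarge $r_0$ so that $\kappa r_0\ge B$.

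Say that $Y$ is *at level $r$* when $\big||Y|-r\big|\le B$. This holds whenever it has just crossed radius $r$. From level $r\ge r_0$, Lemma 3 shows that $Y$ reaches radius $hr$ before radius $Lr$ with probability at most $1-\kappa$.

From level $r\ge Qr_0$, reaching $r/Q$ before $Qr$ requires $q$ successive crossings of this kind. It therefore has probability at most $1/3$. Comparison with a biased random walk on the levels $Q^ir$ now shows that, from $|Y|\ge R$ and for $r\ge r_0$,
$$\Pr[\,|Y|\le r\text{ at some later round}\,]\le2(r/R)^{a_0},\qquad a_0=\frac{\log2}{\log Q}\le1.\tag{7}$$

We may assume $\epsilon^2n\le1$. By Lemma 4 and (6), accuracy requires a round $k\ge c_3/\epsilon$ with $|Y_k|\le C_2\epsilon k$. Enlarge $C_2$ so that $C_2c_3\ge r_0$.

Consider a window $k\in[k_0,2k_0]$ with $c_3/\epsilon\le k_0\le n$. Put $z=\epsilon\sqrt{k_0}$ and $R=\sqrt{zk_0}$, which exceeds $B$ for small $\epsilon$. Accuracy in this window requires one of two events:

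- $|Y|$ has not reached $R$ by round $k_0$. By (5), this has probability at most $4z$.
- After reaching $R$, $Y$ enters radius $2C_2\epsilon k_0=2C_2\sqrt z\,R$. By (7), this has probability at most $Cz^{a_0/2}$.

Summing over dyadic windows proves the theorem with $a=a_0/4$. $\square$

### 5.3 The Optimal Rates

**Theorem 7.** *Fix a log-linear model class. Let $D=\max_{\theta\in\mathcal C}D(\theta)$, and write $\bar D=\min(D,2)$ and $\bar D(\theta)=\min(D(\theta),2)$. As $\epsilon\to0$:*

*(i) For every fixed $\delta\in(0,1)$,*
$$N(\epsilon,\delta)=\begin{cases}\Theta(1/\epsilon)&\text{if }D<2,\\ \Theta(1/\epsilon^2)&\text{if }D>2.\end{cases}$$

*(ii) $TD_S(\epsilon)=\epsilon^{-1-\bar D/2+o(1)}$. If $D>2$, then $TD_S(\epsilon)=\Theta(1/\epsilon^2)$.*

*(iii) Every rational target has $T_\theta(\epsilon)=\epsilon^{-\bar D(\theta)+o(1)}$. Every target has*
$$\epsilon^{-\bar D(\theta)+o(1)}\le T_\theta(\epsilon)\le\epsilon^{-1-\bar D(\theta)/2+o(1)}.$$

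*Proof.* *Upper bounds.* Theorem 4(a) gives $O(1/\epsilon^2)$ in all cases. If $D<2$, fix $0<b<2-D$ and cover $\mathcal C$ by finitely many neighborhoods from Theorem 4(b). This gives $N(\epsilon,\delta)=O(1/\epsilon)$.

For expected time, use that teacher for $n_0=\lceil\epsilon^{-2}\rceil$ steps and then play randomly. By Theorem 4(a),
$$E[\tau]\le\sum_{n<n_0}\Pr[\tau>n]+O\big(n_0\log(1/\epsilon)\big)\Pr[\tau>n_0]+O(1).$$
This is $O(\epsilon^{-2+b/2}\log(1/\epsilon))$. With the teacher of Theorem 4(c), it is $O(\epsilon^{-2+b}\log(1/\epsilon))$. Let $b$ increase to $2-D$ for (ii), and to $2-D(\theta)$ for (iii).

*Lower bounds.* Use $E[\tau]\ge n\Pr[\tau>n]$ with $n=\lfloor c/\epsilon^2\rfloor$. Theorem 5(a) gives $T_\theta(\epsilon)\ge c\epsilon^{-2+b'}$ for every $b'>2-\bar D(\theta)$. This completes (iii).

Next, let $\theta_0$ maximize $D(\theta)$ on $\mathcal C$. In each application below, choose a rational $\theta_1\in U$ in the interior of $\mathcal C$, so that the target of Lemma 4 lies in $\mathcal C$ for small $\epsilon$. Theorem 5(b) gives $TD_S(\epsilon)\ge c\epsilon^{-2+b'/2}$ for every $b'>2-\bar D$. Lemma 4 gives $N(\epsilon,\delta)\ge c/\epsilon$. If $D>2$, Theorem 6 gives $\Omega(1/\epsilon^2)$ for both $N$ and $TD_S$. $\square$

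One may also minimize expected length while allowing failure with probability $\delta$. A teacher with mean length $T$ in that variant has $\Pr[\tau>n]\le\delta+T/n$. Since (i) holds for every confidence level, it gives the order of this variant too.

### 5.4 An Example in the Bitflip Domain

The last experiment of Walsh and Goschin uses a shift register. One action toggles bit 0, and the other shifts all bits upward. The shifts into two positions $0<i<j$ succeed with unknown probabilities $p_i$ and $p_j$, and a failed shift leaves that bit unchanged. Coin $i$ is flipped whenever a shift occurs while bits $i-1$ and $i$ differ, and likewise for coin $j$.

Under any flow, bit $i$ changes at $p_i$ times the rate at which its coin is flipped, and similarly for bit $j$. So $\rho$ is determined by the range of $r$, the number of changes of bit $j$ per change of bit $i$.

Bit $j$ holds a delayed subsample of bit $i$, so $r\le1$. A teacher that waits for each change to propagate attains $r=1$. Random play has $r<1$, since bit $j$ misses a pair of changes with positive frequency. Finally, each change of bit $i$ reaches position $j-1$, and coin $j$ is flipped on that shift or the next. This gives $r\ge p_j/2$.

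Thus $1<\rho\le2/p_j$, and Theorem 3 gives $1<D<2$. The domain can be taught in $\Theta(1/\epsilon)$ steps at any fixed confidence. At every rational target, the exponent of its optimal expected teaching time is strictly between 1 and 2. For the static policies of Section 4.3 that exponent is 2, even with optimal stopping.

## 6 Conclusions

One number determines the exponent of the sequential teaching dimension for every finite log-linear model class. At fixed confidence, a dynamic teacher achieves a quadratic speedup when $D<2$ and only a constant-factor gain when $D>2$. The expected-time exponent 1 proposed by Walsh and Goschin holds at rational targets exactly for the peelable classes, and even there the worst-case exponent is $3/2$.

We have not determined the fixed-confidence rate at exactly $D=2$, or the exact exponent of an individual irrational target when $D(\theta)<2$. Our constants depend on the model class, and we do not bound their growth with its size. The corresponding question for learners that reason about the teacher's intentions, as in subset teaching, is not addressed here.
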